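\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\mathbf{Regret}}
\newcommand{\Unfair}{\mathbf{Unfair}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eb}{\bar{\epsilon}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Trade-offs for Metric-Free Individual Fairness\\ in Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online classification under individual fairness in the model of Bechavod, Jung, and Wu. The similarity measure is unknown, and an auditor reports one unfairly treated pair in each round that has one. Earlier algorithms for this model come with bounds on the number of unfair rounds that are polynomial in the horizon $T$. We show that logarithmically many suffice, at no cost in the regret rate. For $N$ hypotheses and batches of $k$ individuals, our algorithm has regret $O(k\sqrt{T\log N})$ against the policies that are fair with slack $\epsilon$, and it is unfair in $O(\epsilon^{-2}\log N\log T)$ rounds. More generally, we determine the optimal trade-off between regret and unfair rounds, up to absolute constants, for every slack and all sufficiently large $N$. With no slack and auditor tolerance $\alpha$, regret $kr$ costs $\Theta(\min\{T,\,T^2\log N/(\alpha r)^2\})$ unfair rounds. The best common rate for the two objectives is therefore $T^{2/3}$, up to logarithmic factors, where the original bound was $T^{3/4}$. The upper bounds come from a reduction to unconstrained online learning, which also gives an oracle-efficient algorithm with the same dependence on $T$ and faster generalization rates for i.i.d.\ arrivals.
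\end{abstract}

\clearpage
\tableofcontents
\clearpage

\section{Introduction}

When a learning algorithm makes decisions about loans, jobs, or admissions, we want those decisions to be fair as well as accurate. Many formal definitions of fairness compare error statistics across a few protected groups, and so promise little to any one person. \emph{Individual fairness} \citep{Dwork12} asks instead that any two people who are similar for the task receive similar predictions. Its main practical difficulty is that the similarity measure is seldom available.

\citet{Gillen18} proposed to replace the measure by an \emph{auditor}, who can recognize unfair treatment without quantifying it. \citet{BJW20} made this approach metric-free: their similarity function is arbitrary, and their auditor names just one offending pair per round. Over $T$ rounds, they bound both the regret and the number of unfair rounds by $O(T^{3/4})$, or by $O(T^{7/9})$ with an oracle-efficient algorithm.\footnote{Throughout, we refer to the corrected arXiv version of that paper.} \citet{Bechavod24} improved the oracle-efficient rates, but the bound on unfair rounds remained at least of order $\sqrt T$.

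This paper asks how many unfair rounds a given level of accuracy requires. The answer depends on the benchmark. If the competing policies satisfy the fairness constraints with a fixed amount of room to spare, optimal regret requires only $\Theta(\log T)$ unfair rounds. If they may lie exactly at the auditor's threshold, there is a polynomial trade-off. We give a single formula that covers both cases and the transition between them, with matching upper and lower bounds.

\subsection{Overview of Model and Results}

In each round the learner deploys a mixture of hypotheses from a class $\cF$ of size $N$, and $k$ labeled individuals arrive. The round is \emph{unfair} if the predictions on two of them, $x$ and $x'$, differ by more than $d(x,x')+\alpha$. Here $d$ is unknown and $\alpha$ is the auditor's tolerance. Regret is measured against the policies that meet the tolerance $\alpha-\epsilon$ in every round, where $\epsilon\in[0,\alpha]$ is the \emph{slack}. \citet{BJW20} pose the problem for a fixed $\epsilon>0$, and their theorems hold even for $\epsilon=0$. For a regret budget $r\in(0,T]$, define
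\begin{equation}\label{eq:Lambda}
\eb=\max\Big\{\epsilon,\frac{\alpha r}{T}\Big\},
\qquad
\Lambda(\epsilon,r)=\frac{1}{\eb^{2}}\log_2\frac{6\,\eb\,T}{\alpha r}.
\end{equation}
Our results are the following. Table~\ref{tab:rates} compares them with earlier ones.

\begin{itemize}
\item \textbf{Optimal Regret With Logarithmically Many Unfair Rounds}

For every $r\ge\frac12\sqrt{T\ln N}$, a deterministic learner has regret at most $3kr$ and at most $34\,\Lambda(\epsilon,r)\ln N$ unfair rounds (Theorem~\ref{thm:hedge}). For $\epsilon>0$ this gives regret $O(k\sqrt{T\ln N})$ with $O(\epsilon^{-2}\ln N\ln T)$ unfair rounds. Under the assumptions that \citet{BJW20} make for oracle efficiency, we obtain the same dependence on $T$ with $\tilde O(\eb^{-2})$ oracle calls per round (Theorem~\ref{thm:ftpl}).

\item \textbf{A Matching Lower Bound}

Suppose that $\alpha\le1/4$, $1\le r\le T/24$, and $N\ge\eb^{-20}\ln^2T$. Then there is a class on which every learner can be forced to have either regret above $kr$ or $\Omega(\min\{T,\Lambda(\epsilon,r)\ln N\})$ unfair rounds (Theorem~\ref{thm:lower}). In this range, Theorem~\ref{thm:hedge} is tight in all of $T,N,k,\alpha,\epsilon$ and $r$ at once.

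\item \textbf{Faster Fairness and Accuracy Generalization}

For i.i.d.\ arrivals, the average policy exceeds the tolerance $\alpha+\lambda$ on at most a $\lambda$ fraction of pairs. With fixed slack, both $\lambda$ and the excess error are $\tilde O(T^{-1/2})$. With no slack, both are $O(T^{-1/4})$, whereas \citet{BJW20} obtain $\lambda=O(T^{-1/8})$ at the same excess error (Corollary~\ref{cor:gen}).
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Slack & Source & Regret & Unfair rounds & Oracle-efficient\\
\hline
any & \citet{BJW20} & $T^{3/4}$ & $T^{3/4}$ & no\\
any & \citet{BJW20} & $T^{7/9}$ & $T^{7/9}$ & yes\\
fixed $\epsilon>0$ & \citet{Bechavod24} & $T^{1/2+2b}$ & $T^{3/4-b}$ & yes\\
fixed $\epsilon>0$ & via \citet{SV24} & $\sqrt T$ & $\sqrt T\log T$ & no\\
\hline
fixed $\epsilon>0$ & this paper & $\sqrt T$ & $\log T$ & yes\\
any & this paper & $r$ & $(T/r)^2$ & yes\\
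\hline
\end{tabular}
\caption{Dependence of the upper bounds on $T$. Here $0\le b\le1/4$ and $\sqrt T\le r\le T$.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\paragraph{Learning from fairness auditors.}
The works closest to ours are \citet{BJW20} and \citet{Bechavod24}. From the first we take the model, the linear penalty on the reported pair, and the use of the average policy for generalization. The second adjusts the weight of this penalty by online gradient descent. Its arXiv version gives the frontier in Table~\ref{tab:rates}, using $\tilde O(\alpha^{-2})$ oracle calls per round. That analysis works with a fixed margin, querying the auditors at a reduced tolerance, so we compare it with our result for fixed $\epsilon>0$. We reuse its observation that the intended policy only has to be approximated to within a fraction of the margin. \citet{Gillen18} obtain a number of violations logarithmic in $T$ under much stronger assumptions: linear stochastic rewards, a Mahalanobis metric, and an auditor who reports every violating pair. \citet{BR23} study one-sided label feedback, which we do not consider. Our distributional notion of fairness is that of \citet{RY18}.

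\paragraph{Online optimization with constraints.}
In online convex optimization with long-term constraints \citep{Mahdavi12}, one bounds the total magnitude of the violations. For adversarial constraints, \citet{SV24} obtain $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ total violation. Their result applies here if each report is turned into the constraint that the prediction gap on the reported pair be $\epsilon$ smaller than it was. This gives the fourth row of Table~\ref{tab:rates}. For experts, assuming that a single expert is feasible, \citet{SV25} obtain regret $O(\sqrt{T\ln N}+T^\beta)$ and total violation $O(T^{1-\beta}\ln N\ln T)$. The latter is logarithmic only when the regret bound is linear.

\paragraph{Techniques.}
Our algorithm combines three known ideas. The first is a penalty weight that grows exponentially with the violations so far, as in \citet{SV24,SV25}. The second is that a margin can absorb the second-order cost of a multiplicative update, as in the mistake bound for Winnow \citep{Littlestone88}. The third is to restart once the regret is certifiably negative, as in bandit convex optimization \citep{BLE17}. The combination lets the weight double after a number of violations that, for fixed slack, does not depend on $T$. Our oracle-efficient base learner is a variant of that of \citet{SKS16}, analyzed in the manner of \citet{KV05}.

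Lower bounds of order $\epsilon^{-2}\log N$ are known for related feasibility problems \citep{KY15}. Our construction forces a low-regret learner to solve logarithmically many such problems in succession, using only binary hypotheses and pairwise fairness constraints.

\section{Model and Preliminaries}

Let $\cX$ be an instance space and let $\cF$ be a set of $N\ge2$ hypotheses $f:\cX\to\{0,1\}$. As in \citet{BJW20}, $\cF$ contains a constant hypothesis $f_0$. A \emph{policy} is a distribution $\pi\in\Delta\cF$, and its prediction on $x$ is $\pi(x)=\E_{f\sim\pi}f(x)$. For $c:\cF\to\R$ we write $c(\pi)=\E_{f\sim\pi}c(f)$ and $\osc(c)=\max_fc(f)-\min_fc(f)$.

\subsection{Online Fair Batch Classification}

Fix a batch size $k\ge2$, a tolerance $\alpha\in(0,1]$, and a symmetric function $d:\cX\times\cX\to[0,\infty)$ that is hidden from the learner. A policy $\pi$ is \emph{$a$-fair} on $(x,x')$ if $|\pi(x)-\pi(x')|\le d(x,x')+a$. Round $t=1,\dots,T$ proceeds as follows.
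\begin{enumerate}
\item The learner deploys $\pi^t\in\Delta\cF$.
\item The environment, which sees $\pi^t$, chooses a batch $(x^t_i,y^t_i)_{i=1}^k$ of examples in $\cX\times\{0,1\}$.
\item The auditor reports a pair $\rho^t=(\rho_1,\rho_2)\in[k]^2$ with
$\pi^t(x^t_{\rho_1})-\pi^t(x^t_{\rho_2})>d(x^t_{\rho_1},x^t_{\rho_2})+\alpha$,
chosen arbitrarily. If there is no such pair, it reports null.
\item The learner observes the labeled batch and the report.
\end{enumerate}
Let $v^t\in\{0,1\}$ indicate that a pair is reported. The misclassification loss of $\pi$ in round $t$ is $k\,\ell^t(\pi)$, where
\[
\ell^t(f)=\frac1k\sum_{i=1}^k|f(x_i^t)-y_i^t|\in[0,1].
\]

\begin{definition}[Regret and Unfairness]
Let $Q_a$ be the set of policies that are $a$-fair on every pair within each of the $T$ batches. For $\epsilon\in[0,\alpha]$,
\[
\Regret_\epsilon=k\Big(\sum_{t=1}^T\ell^t(\pi^t)-\min_{\pi\in Q_{\alpha-\epsilon}}\sum_{t=1}^T\ell^t(\pi)\Big),
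\qquad
\Unfair=\sum_{t=1}^Tv^t.
\]
\end{definition}

The constant hypothesis always lies in $Q_0$. Mixing with it buys slack at a price in accuracy. This standard device is the reason for the definition of $\eb$ in \eqref{eq:Lambda}. Note that $0<\eb\le\alpha$.

\begin{lemma}\label{lem:shrink}
For every $\pi\in Q_{\alpha-\epsilon}$ there is $\pi'\in Q_{\alpha-\eb}$ with $\sum_t\ell^t(\pi')\le\sum_t\ell^t(\pi)+r$.
\end{lemma}
\begin{proof}
If $\eb=\epsilon$, take $\pi'=\pi$. Otherwise let $\theta=r/T$ and $\pi'=(1-\theta)\pi+\theta f_0$. Each $\ell^t$ grows by at most $\theta$. For $x,x'$ in the same batch,
$|\pi'(x)-\pi'(x')|\le(1-\theta)(d(x,x')+\alpha)\le d(x,x')+\alpha-\eb$.
\end{proof}

\subsection{Unconstrained Online Learning}

We reduce to online learning without constraints. Because our costs have very different sizes in different rounds, we need a guarantee that charges each round by its own size.

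\begin{definition}[Base Learner]\label{def:base}
A \emph{base learner} is a deterministic rule that maps costs $c^1,\dots,c^{t-1}:\cF\to\R$ to a policy $p^t\in\Delta\cF$. It has \emph{complexity} $D>0$ if, for every finite sequence of costs and every $\pi\in\Delta\cF$,
\[
\sum_t\big(c^t(p^t)-c^t(\pi)\big)\le D+\sum_t\osc(c^t)^2.
\]
\end{definition}

The inequality holds for every sequence, so it also holds when $c^t$ is chosen as a function of $p^t$.

\section{Lagrangian Regret}

Define $g^t(f)=f(x^t_{\rho_1})-f(x^t_{\rho_2})$ if the pair $(\rho_1,\rho_2)$ is reported in round $t$, and $g^t=0$ otherwise.

\begin{definition}[Lagrangian Loss]
For an \emph{accuracy weight} $\eta>0$, the Lagrangian loss in round $t$ is
\[
\mathcal L^t_\eta=\eta\,\ell^t+\gamma\,g^t,\qquad\text{where }\gamma=\eb/32.
\]
\end{definition}

This is a rescaling of the Lagrangian of \citet{BJW20}. As they observe, it equals a weighted classification loss up to an additive constant: add $(x^t_{\rho_1},0)$ and $(x^t_{\rho_2},1)$ to the batch. We choose $\gamma$ so small that the second-order cost of a report, of order $\gamma^2$, is below its first-order gain, of order $\gamma\eb$. Each report then \emph{lowers} the bound on the misclassification regret.

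An efficient learner may be able to deploy only an approximation $\pi^t$ of the base learner's policy $p^t$. We call round $t$ \emph{faithful} if
\begin{equation}\label{eq:faithful}
|\pi^t(x^t_i)-p^t(x^t_i)|\le\eb/4\qquad\text{for all }i\in[k].
\end{equation}

\begin{theorem}\label{thm:lagr}
Suppose a fresh base learner of complexity $D$ is run on the costs $\mathcal L^t_\eta$ during an interval $I$ of faithful rounds. Then for every $\zeta\in[\eb,\alpha]$ and every $\pi\in Q_{\alpha-\zeta}$,
\[
\eta\sum_{t\in I}\big(\ell^t(p^t)-\ell^t(\pi)\big)+\frac{\zeta\eb}{128}\sum_{t\in I}v^t\;\le\;D+2\eta^2|I|.
\]
\end{theorem}
\begin{proof}
Suppose the individuals $(x,x')$ are reported in round $t$. Then $g^t(\pi^t)>d(x,x')+\alpha$ and $g^t(\pi)\le d(x,x')+\alpha-\zeta$. By \eqref{eq:faithful}, $g^t(p^t)\ge g^t(\pi^t)-\eb/2$. Hence, in every round of $I$,
\[
g^t(p^t)-g^t(\pi)\ge(\zeta-\eb/2)\,v^t.
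\]
Also $\osc(\mathcal L_\eta^t)^2\le(\eta+2\gamma v^t)^2\le2\eta^2+8\gamma^2v^t$. Substituting both facts into Definition~\ref{def:base} gives
\[
\eta\sum_{t\in I}\big(\ell^t(p^t)-\ell^t(\pi)\big)+\gamma\Big(\zeta-\frac\eb2-8\gamma\Big)\sum_{t\in I}v^t\le D+2\eta^2|I|.
\]
Finally, $\gamma(\zeta-\eb/2-8\gamma)=\gamma(\zeta-3\eb/4)\ge\gamma\zeta/4=\zeta\eb/128$.
\end{proof}

For a fixed $\eta$, this does not by itself make unfair rounds rare enough, because the first sum can be as low as $-T$. With $\eta$ of order $T^{-1/2}$ it allows order $\sqrt T$ reports. However, many reports certify that the learner is far ahead of the benchmark. In the next section the learner spends this lead on a smaller accuracy weight.

\section{Achieving Low Regret With Few Unfair Rounds}

Section~\ref{sec:reduction} gives the reduction. We apply it to exponential weights in Section~\ref{sec:hedge} and to an oracle-efficient learner in Section~\ref{sec:ftpl}.

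\subsection{Reduction to Unconstrained Online Learning}\label{sec:reduction}

Algorithm~\ref{alg:main} runs in epochs. After every $M$ reports it restarts the base learner and halves the accuracy weight.

\begin{algorithm}[ht]
\caption{Reduction by Halving the Accuracy Weight}\label{alg:main}
\KwIn{a base learner of complexity $D$, a budget $r$, and $\eb$ as in \eqref{eq:Lambda}}
Let $M=\lceil256D/\eb^2\rceil$ and $\eta_j=D/(2^jr)$ for $j\ge0$\;
Set $j=0$ and start the base learner\;
\For{$t=1,\dots,T$}{
Deploy the base learner's policy $p^t$, or an approximation of it, as $\pi^t$\;
Observe the batch and the report, and give the cost $\mathcal L^t_{\eta_j}$ to the base learner\;
\If{epoch $j$ now contains $M$ reports}{increase $j$ by one and restart the base learner\;}
}
\end{algorithm}

\begin{theorem}\label{thm:reduction}
Let $\epsilon\in[0,\alpha]$ and $\sqrt{2DT}\le r\le T$. On every run of Algorithm~\ref{alg:main} in which all rounds are faithful,
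\[
\sum_{t=1}^T\ell^t(p^t)-\min_{\pi\in Q_{\alpha-\epsilon}}\sum_{t=1}^T\ell^t(\pi)\le3r
\qquad\text{and}\qquad
\Unfair\le\Big\lceil\frac{256D}{\eb^2}\Big\rceil\log_2\frac{6\eb T}{\alpha r}.
\]
\end{theorem}
\begin{proof}
Let $I_0,\dots,I_J$ be the epochs. Each of $I_0,\dots,I_{J-1}$ contains exactly $M$ reports. The last one contains fewer and may be empty.

\emph{Regret.} Fix $\pi\in Q_{\alpha-\eb}$ and let $R_j=\sum_{t\in I_j}(\ell^t(p^t)-\ell^t(\pi))$. Apply Theorem~\ref{thm:lagr} with $\zeta=\eb$ and divide by $\eta_j$. Since $\eb^2M/128\ge2D$ and $D/\eta_j=2^jr$,
\[
R_j\le-2^jr+2\eta_j|I_j|\quad(j<J),\qquad R_J\le2^Jr+2\eta_J|I_J|.
\]
The completed epochs thus pay for almost all of the term $2^Jr$:
\[
\sum_{j=0}^JR_j\le\Big(2^J-\sum_{j<J}2^j\Big)r+2\eta_0T=r+\frac{2DT}{r}\le2r.
\]
Lemma~\ref{lem:shrink} extends this to $Q_{\alpha-\epsilon}$ at an additional cost of $r$.

\emph{Unfair rounds.} We show that completed epochs are exponentially long. For $j<J$, apply Theorem~\ref{thm:lagr} with $\zeta=\alpha$ and $\pi=f_0$. Since $\ell^t(p^t)-\ell^t(f_0)\ge-1$,
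\[
-\eta_j|I_j|+\frac{2D\alpha}{\eb}\le D+2\eta_j^2|I_j|.
\]
We have $\eb\le\alpha$ and $\eta_j\le D/r\le r/(2T)\le1/2$. Therefore $D\alpha/\eb\le2\eta_j|I_j|$. Writing $K=\eb T/(\alpha r)\ge1$, this says that $|I_j|\ge2^jT/(2K)$. The lengths sum to at most $T$, so $2^J-1\le2K$. It follows that $J+1\le\log_2(6K)$, and $\Unfair\le M(J+1)$ gives the claim.
\end{proof}

\begin{remark}
The proofs never compare distances from different rounds. The theorem therefore holds when $d$ changes over time, with $Q_a$ defined by each round's own distances. This covers the monotone panels of \citet{Bechavod24}, who shows that on each pair such a panel acts like a single auditor.
\end{remark}

\subsection{Exponential Weights}\label{sec:hedge}

The following is the standard analysis of exponential weights \citep{FS97,CBL06} in our normalization.

\begin{lemma}\label{lem:hedge}
The base learner that gives $f$ probability proportional to $\exp(-8\sum_{\tau<t}c^\tau(f))$ in round $t$ has complexity $D=\frac18\ln N$.
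\end{lemma}
\begin{proof}
Let $W_t=\sum_f\exp(-8\sum_{\tau<t}c^\tau(f))$. Hoeffding's lemma gives
$\ln(W_{t+1}/W_t)\le-8c^t(p^t)+8\osc(c^t)^2$.
Sum over $t$. We have $W_1=N$, and the logarithm of the final weight is at least $-8\min_f\sum_tc^t(f)\ge-8\sum_tc^t(\pi)$. Dividing by $8$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:hedge}
Let $\epsilon\in[0,\alpha]$ and $\frac12\sqrt{T\ln N}\le r\le T$. Run Algorithm~\ref{alg:main} with exponential weights and $\pi^t=p^t$. Against every adaptive environment and auditor,
\[
\Regret_\epsilon\le3kr\qquad\text{and}\qquad\Unfair\le34\,\Lambda(\epsilon,r)\ln N.
\]
In particular:
\begin{enumerate}
\item If $\epsilon>0$ and $T\ge\max\{2,\ln N\}$, the choice $r=\sqrt{T\ln N}$ gives $\Regret_\epsilon\le3k\sqrt{T\ln N}$ and $\Unfair=O(\epsilon^{-2}\ln N\ln T)$.
\item If $\epsilon=0$, then $\Regret_0\le3kr$ and $\Unfair=O\big(T^2\ln N/(\alpha r)^2\big)$.
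\end{enumerate}
\end{theorem}
\begin{proof}
All rounds are faithful. Combine Theorem~\ref{thm:reduction} with Lemma~\ref{lem:hedge}, and note that $\lceil32\eb^{-2}\ln N\rceil\le34\eb^{-2}\ln N$. The first case uses $\epsilon\le\eb\le\alpha$. In the second, $\eb=\alpha r/T$.
\end{proof}

The second case uses the same benchmark $Q_\alpha$ as the theorems of \citet{BJW20}. At their regret $O(T^{3/4})$, it lowers the number of unfair rounds from $O(T^{3/4})$ to $O(\sqrt T)$. At $r=T^{2/3}$, both quantities are $O(T^{2/3})$.

\subsection{Follow-The-Perturbed-Leader}\label{sec:ftpl}

We now avoid enumerating $\cF$, under the same three assumptions as \citet{BJW20}.
\begin{enumerate}
\item An \emph{oracle} minimizes any real linear combination of finitely many values $f(x)$ over $f\in\cF$. This is weighted empirical risk minimization.
\item The learner has a \emph{separator set} $\xi_1,\dots,\xi_n\in\cX$: any two distinct hypotheses differ on some $\xi_i$.
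\item The environment chooses batch $t$ from the history of earlier rounds, without seeing $\pi^t$. The auditor still sees $\pi^t$.
\end{enumerate}
Let $Z_1,\dots,Z_n$ be independent and uniform on $[-n/2,n/2]$, and put $c^0(f)=\sum_iZ_if(\xi_i)$. Let $f^t$ minimize $\sum_{\tau=0}^{t-1}c^\tau$ over $\cF$. The separator property makes $f^t$ almost surely unique. Define $p^t$ to be the \emph{distribution} of $f^t$. This is a deterministic function of $c^1,\dots,c^{t-1}$. For Lagrangian costs, one oracle call draws a sample from it.

\begin{lemma}\label{lem:ftpl}
This base learner has complexity $D=\sqrt{n^3\ln N/2}$.
\end{lemma}
\begin{proof}
Fix the costs. We may use the same $Z$ for all $t$, since this does not change any $p^t$. The be-the-leader inequality \citep{KV05}, which follows by induction on the number of rounds, states that $\sum_{t\ge0}c^t(f^{t+1})\le\sum_{t\ge0}c^t(f)$ for every $f$. Each $c^0(f)$ is centered and sub-Gaussian with variance proxy $n^3/4$. So for every policy $\pi$,
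\[
\sum_{t\ge1}\big(\E\,c^t(f^{t+1})-c^t(\pi)\big)\le\E\max_f\big(-c^0(f)\big)\le\sqrt{n^3\ln N/2}.
\]
It remains to show that $\E[c^t(f^t)-c^t(f^{t+1})]\le\osc(c^t)^2$ for $t\ge1$. For this it suffices that $\Pr[f^t\ne f^{t+1}]\le\osc(c^t)$.

Fix an index $i$ such that the hypotheses do not all agree on $\xi_i$, and condition on all perturbations except $Z_i$. For $b\in\{0,1\}$, let $O^t_b$ be the minimum of $\sum_{\tau=0}^{t-1}c^\tau(f)-Z_if(\xi_i)$ over the hypotheses with $f(\xi_i)=b$. This does not depend on $Z_i$. Almost surely, $f^t(\xi_i)=1$ exactly when $Z_i<O_0^t-O_1^t$. Both increments $O_b^{t+1}-O_b^t$ lie in $[\min c^t,\max c^t]$, so this threshold moves by at most $\osc(c^t)$ from $t$ to $t+1$. Hence $\Pr[f^t(\xi_i)\ne f^{t+1}(\xi_i)]\le\osc(c^t)/n$. A union bound over the separator set completes the proof.
\end{proof}

\begin{theorem}\label{thm:ftpl}
Let $\epsilon\in[0,\alpha]$, $\delta\in(0,1)$, and $(2n^3\ln N)^{1/4}\sqrt T\le r\le T$. Run Algorithm~\ref{alg:main} with this base learner, taking $\pi^t$ to be the empirical distribution of $H=\lceil8\eb^{-2}\ln(4kT/\delta)\rceil$ fresh samples from $p^t$. This uses $H$ oracle calls per round. With probability at least $1-\delta$,
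\[
\Regret_\epsilon\le3kr+k\sqrt{\tfrac T2\ln\tfrac2\delta}
\qquad\text{and}\qquad
\Unfair=O\big(\Lambda(\epsilon,r)\sqrt{n^3\ln N}\big).
\]
\end{theorem}
\begin{proof}
Conditioned on the earlier rounds and on batch $t$, the samples are independent with distribution $p^t$. By Hoeffding's inequality, \eqref{eq:faithful} fails for a given $t$ and $i$ with probability at most $2e^{-H\eb^2/8}\le\delta/(2kT)$. So with probability at least $1-\delta/2$ all rounds are faithful, and Theorem~\ref{thm:reduction} applies with the $D$ of Lemma~\ref{lem:ftpl}.

Under the same conditioning, $\ell^t(\pi^t)-\ell^t(p^t)$ has mean zero and lies in an interval of length one. By the Azuma--Hoeffding inequality, its sum over $t$ exceeds $\sqrt{(T/2)\ln(2/\delta)}$ with probability at most $\delta/2$.
\end{proof}

\section{A Matching Lower Bound}

We return to the model in which the environment sees $\pi^t$. Regret of order $k\sqrt{T\ln N}$ is unavoidable for large $N$ and $T$, by the classical lower bound for experts \citep{CBL06} applied to batches of $k$ identical examples. We now show that for budgets above this level, the number of unfair rounds in Theorem~\ref{thm:hedge} is optimal.

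\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $k\ge2$, $0<\alpha\le1/4$, $\epsilon\in[0,\alpha]$, $1\le r\le T/24$, and $N\ge\eb^{-20}\ln^2T$. There are a class of at most $N$ hypotheses, a pseudometric $d$, and an environment such that every run of every learner has
\[
\Regret_\epsilon>kr\qquad\text{or}\qquad\Unfair\ge c\min\{T,\ \Lambda(\epsilon,r)\ln N\}.
\]
\end{theorem}

Since the conclusion holds on every run, it applies to randomized learners as well.

\paragraph{High-Level Proof Idea.}
The nonconstant hypotheses are arranged in levels. Each level hides a fair mixture, and the environment can make order $\eb^{-2}\ln N$ reports before that mixture is pinned down. The learner can avoid a report only by putting weight on the constant hypothesis or on higher levels. In either case the environment makes it pay in accuracy. When a level is used up, the benchmark moves to the next one, which has suffered larger losses so far. This lets the learner stall for longer, but only by a constant factor. To last for $T$ rounds, it must use up logarithmically many levels.

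\subsection{The Hypothesis Class}

We need a small family of sign vectors whose bounded combinations fill a cube. The next lemma uses the usual construction of four-wise independent signs \citep{ABI86} and the fourth moment method \citep{Berger97}.

\begin{lemma}\label{lem:cube}
For every $m\ge1$ there is a multiset $U$ of at most $(2m)^4$ vectors in $\{\pm1\}^m$ with the following property. For every $z\in\R^m$ with $\|z\|_\infty\le1/\sqrt{3m}$, there is $\phi:U\to[-1,1]$ with $\E[\phi(u)u]=z$, where $u$ is uniform on $U$. If $m=1$, it suffices that $|z|\le1$.
\end{lemma}
\begin{proof}
Take a field of characteristic two with between $m$ and $2m$ elements. Evaluate each polynomial of degree at most three at $m$ fixed distinct points, and apply a fixed balanced map from the field to $\{\pm1\}$. The resulting vectors form $U$, and their coordinates are unbiased and four-wise independent.

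For $\omega\in\R^m$, the variable $X=\langle\omega,u\rangle$ has $\E X^2=\|\omega\|_2^2$ and $\E X^4\le3\|\omega\|_2^4$. H\"older's inequality, in the form $\E X^2\le(\E|X|)^{2/3}(\E X^4)^{1/3}$, gives
\[
\E|\langle\omega,u\rangle|\ge\frac{\|\omega\|_2}{\sqrt3}\ge\frac{\|\omega\|_1}{\sqrt{3m}}\ge\langle\omega,z\rangle.
\]
The left side is the support function of the compact convex set $\{\E[\phi(u)u]:\phi:U\to[-1,1]\}$. This set therefore contains $z$. For $m=1$, take $\phi(u)=zu$.
\end{proof}

Let $\mu=\max\{\epsilon,24\alpha r/T\}$, so that $\eb\le\mu\le\min\{24\eb,\alpha\}$. Set
\[
L=\Big\lfloor\log_4\frac{\mu T}{6\alpha r}\Big\rfloor,\qquad
B=\Big\lfloor\frac{\log_2N}{2}\Big\rfloor,\qquad
m=\max\Big\{1,\Big\lfloor\frac1{192\mu^2}\Big\rfloor\Big\},\qquad
q=4\Big\lceil\frac1{2\mu}\Big\rceil,
\]
and take $U$ from Lemma~\ref{lem:cube}. Note that $1\le L\le\ln T$.

A \emph{cell} is a triple $\kappa=(j,u,s)\in[L]\times U\times\{\pm1\}^B$, and $j$ is its \emph{level}. Each cell holds $q$ hypotheses. An instance $x\in\cX$ is a binary vector with one coordinate for each of these hypotheses, and each hypothesis predicts its own coordinate. The class $\cF$ consists of these hypotheses and $f_0\equiv0$. Since $\mu\le1/4$, we have $2m\le\mu^{-2}$ and $q\le3/\mu\le\frac34\mu^{-2}$. Hence
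\[
|\cF|=1+L\,|U|\,2^Bq\le L\mu^{-10}\sqrt N\le N.
\]
Let $\one$ be the all-ones instance. Put $d(x,x')=1$ if exactly one of $x,x'$ equals $\one$, and $d(x,x')=0$ otherwise.

The grid $\Gamma=\{-1,-1+2/q,\dots,1\}$ has spacing at most $\mu$ and contains $0$ and $\pm1/2$. Let $a^-$ be its largest point that is at most $\alpha-\mu$, and let $a^+$ be its smallest point that is at least $\alpha+\mu$. Then
\begin{equation}\label{eq:grid}
\max\{0,\alpha-2\mu\}\le a^-\le\alpha-\mu,\qquad\alpha+\mu\le a^+\le\min\{1/2,\alpha+2\mu\}.
\end{equation}

\subsection{The Environment}

Every label will be $1$. The environment keeps a counter $(j,b,i)\in[L]\times[B]\times[m]$, which starts at $(1,1,1)$ and advances in lexicographic order. We call $j$ the \emph{current level}. Given $\pi^t$, let $w_0$ be its mass on $f_0$, let $w_\kappa$ be its mass on cell $\kappa$, and let $w_>$ be its mass on the levels above $j$. Put $\nu=\mu/(8\alpha)\le1/8$. The environment plays the first of the following that applies.

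\begin{itemize}
\item \textbf{Idle round}, if $w_0\ge\nu$. The batch is $k$ copies of $\one$.

\item \textbf{Probe round}, if $w_>\ge1/4$. The batch is $k$ copies of the instance on which exactly the hypotheses of level at most $j$ predict $1$.

\item \textbf{Audit round}, otherwise. Choose $\sigma_{j,b,i}\in\{\pm1\}$ so that $\sigma_{j,b,i}\sum_{u,s}w_{(j,u,s)}s_bu_i\ge0$. Give each cell $\kappa=(j',u,s)$ the value
\[
a(\kappa)=\begin{cases}
a^+&j'<j,\\
a^++\frac12\sigma_{j,b,i}\,s_bu_i&j'=j,\\
a^-&j'>j,
\end{cases}
\]
which lies in $\Gamma$. Let $x$ be the instance on which, in each cell $\kappa$, exactly the $q(1+a(\kappa))/2$ hypotheses of largest mass under $\pi^t$ predict $1$, with ties broken arbitrarily. The batch consists of $x$, its complement $\bar x=\one-x$, and $k-2$ copies of $\one$. The counter then advances.
\end{itemize}

Let $A$ be the number of idle rounds so far. Let $P_j$ be the number of probe rounds played so far at levels up to $j$, with $P_0=0$. With $j$ the current level, define
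\[
\Phi=\nu A+\tfrac14P_j-P_{j-1}.
\]
The environment \emph{stops} at the end of a round if it has played all $LBm$ audit rounds, or if $\Phi>r$. From then on the counter is frozen and every batch is $k$ copies of $\one$.

\begin{lemma}\label{lem:audit}
Every audit round is unfair.
\end{lemma}
\begin{proof}
Some cell has value $a^+-1/2\in(-1,1)$. So neither $x$ nor $\bar x$ equals $\one$, and $d(x,\bar x)=0$. In cell $\kappa$, the hypotheses that predict $1$ on $x$ carry at least a $(1+a(\kappa))/2$ fraction of the mass. The cell therefore contributes at least $w_\kappa a(\kappa)$ to $\pi^t(x)-\pi^t(\bar x)$. By the choice of sign and \eqref{eq:grid},
\begin{align*}
\pi^t(x)-\pi^t(\bar x)&\ge(1-w_0-w_>)(\alpha+\mu)+w_>(\alpha-2\mu)\\
&=\alpha+\mu-w_0(\alpha+\mu)-3\mu w_>.
\end{align*}
This exceeds $\alpha$, because $w_0(\alpha+\mu)<2\alpha\nu=\mu/4$ and $3\mu w_><3\mu/4$.
\end{proof}

\begin{lemma}\label{lem:comparator}
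At any time at which the current level is $j$, some policy $\pi^*$ supported on level $j$ is $(\alpha-\mu)$-fair on every pair within each batch played so far.
\end{lemma}
\begin{proof}
Set any sign $\sigma_{j,b,i}$ that has not yet been chosen to $1$. For $b\in[B]$, define $z^b\in\R^m$ by $z^b_i=-2(a^+-a^-)\sigma_{j,b,i}$. By \eqref{eq:grid}, $\|z^b\|_\infty\le\min\{1,8\mu\}$, and $8\mu\le1/\sqrt{3m}$ whenever $m>1$. Lemma~\ref{lem:cube} gives $\phi_b:U\to[-1,1]$ with $\E[\phi_b(u)u]=z^b$.

The policy $\pi^*$ draws $u$ uniformly from $U$. It then draws the signs $s_b$ independently, with means $\phi_b(u)$, and picks a uniform hypothesis from the cell $(j,u,s)$. Since $\pi^*$ is uniform within each cell, every audit round has $\pi^*(x)-\pi^*(\bar x)=\E\,a(j,u,s)$. For an audit at a level below $j$, this equals $a^-$ by definition. For the audit with counter $(j,b,i)$, it equals
\[
a^++\tfrac12\sigma_{j,b,i}\,\E[\phi_b(u)u_i]=a^+-(a^+-a^-)=a^-.
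\]
Since $0\le a^-\le\alpha-\mu$, the policy is $(\alpha-\mu)$-fair on these pairs. Any other pair within a batch consists of identical instances or has distance $1$.
\end{proof}

\subsection{The Optimal Trade-off}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a run with $\Regret_\epsilon\le kr$. We first show that $\Unfair\ge\min\{T/2,LBm\}$. By Lemma~\ref{lem:audit}, we may assume that fewer than $LBm$ audit rounds are played.

Suppose the environment has not stopped before round $t$. Let $j$ be the current level at the end of that round, and let $\pi^*$ be the policy of Lemma~\ref{lem:comparator} at that time. For $\tau\le t$, we bound $\ell^\tau(\pi^\tau)-\ell^\tau(\pi^*)$ from below.
\begin{itemize}
\item In an idle round the difference is $w_0\ge\nu$.
\item In a probe round $\ell^\tau(\pi^\tau)\ge1/4$. The loss of $\pi^*$ is $0$ if the round was played at level $j$, and $1$ if it was played at a lower level.
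\item In an audit round every nonconstant hypothesis makes exactly one mistake and $f_0$ makes $k$, so the difference is nonnegative.
\end{itemize}
The differences therefore sum to at least $\Phi$. If $\Phi>r$, the environment stops. All remaining batches are then copies of $\one$, on which $\pi^*$ is fair and has no loss. This would give $\pi^*\in Q_{\alpha-\mu}\subseteq Q_{\alpha-\epsilon}$ and $\Regret_\epsilon>kr$. Hence $\Phi\le r$ at the end of every round, and the environment never stops.

From now on $A$ and $P_j$ denote final values, and $J\le L$ is the final level. For $j\le J$, the inequality $\Phi\le r$ just after the last probe round at level $j$ gives $P_j\le4(r+P_{j-1})$. This also holds if there is no such round, since then $P_j=P_{j-1}$. By induction, $r+P_{j-1}\le(4^j-1)r/3$. Using $\Phi\le r$ at the end of round $T$,
\[
\nu(A+P_J)\le\nu A+\tfrac14P_J\le r+P_{J-1}\le\frac{4^Lr}{3}\le\frac{\mu T}{18\alpha}=\frac49\,\nu T.
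\]
So more than half of the rounds are audit rounds, and $\Unfair\ge T/2$.

It remains to estimate $LBm$. We have $m\ge1/(384\mu^2)$ and $\mu\le24\eb$. Since $N\ge4^{20}$, we have $B\ge\frac12\ln N$. Finally,
\[
\log_2\frac{6\eb T}{\alpha r}\le\log_2\frac{6\mu T}{\alpha r}\le\log_2\big(36\cdot4^{L+1}\big)\le10L.
\]
Thus $LBm\ge c\,\Lambda(\epsilon,r)\ln N$ with $c=1/(7680\cdot24^2)$.
\end{proof}

\begin{corollary}[Optimal Trade-off]\label{cor:frontier}
Let $V^*$ be the least $V$ such that, for every class of at most $N$ hypotheses containing a constant, some learner always guarantees $\Regret_\epsilon\le kr$ and $\Unfair\le V$. If $\alpha\le1/4$, $2\sqrt{T\ln N}\le r\le T/24$, and $N\ge\eb^{-20}\ln^2T$, then
\[
V^*=\Theta\left(\min\left\{T,\ \frac{\ln N}{\eb^2}\log\frac{6\eb T}{\alpha r}\right\}\right),
\qquad\eb=\max\Big\{\epsilon,\frac{\alpha r}T\Big\},
\]
where the implied constants are absolute.
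\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use $\Unfair\le T$ and Theorem~\ref{thm:hedge} with budget $r/3$. This change of budget replaces $\eb$ by a value in $[\eb/3,\eb]$, so $\Lambda(\epsilon,r/3)\le18\Lambda(\epsilon,r)$.
\end{proof}

\begin{remark}
Fix $\alpha\le1/4$. For fixed $\epsilon>0$, classes of polylogarithmic size satisfy the condition on $N$, and even regret $T^{0.99}$ requires $\Omega(\epsilon^{-2}\ln N\ln T)$ unfair rounds as $T$ grows. For $\epsilon=0$, classes of polynomial size satisfy it. On these classes, regret $O(\sqrt T)$ forces $\Omega(T)$ unfair rounds, and the two objectives cannot both be $o(T^{2/3})$. So the logarithmic bound needs a positive slack.
\end{remark}

\section{Generalization}

Suppose now that all examples are drawn i.i.d.\ from a distribution $\cD$, and let $\pi^{avg}=\frac1T\sum_t\pi^t$. Write $\err(\pi)=\E_{(x,y)\sim\cD}|\pi(x)-y|$. Let $\Pi_a\subseteq Q_a$ be the set of policies that are $a$-fair on all pairs in $\cX$. A policy is \emph{$(a,\beta)$-fair} if it fails to be $a$-fair on a pair of independent instances from $\cD$ with probability at most $\beta$.

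\subsection{Accuracy Generalization}

Accuracy follows from the usual online-to-batch argument \citep{CCG04}.

\begin{theorem}\label{thm:acc}
For any learner, with probability at least $1-\delta$,
\[
\err(\pi^{avg})\le\min_{\pi\in\Pi_{\alpha-\epsilon}}\err(\pi)+\frac{\Regret_\epsilon}{kT}+\sqrt{\frac{2\ln(1/\delta)}T}.
\]
\end{theorem}
\begin{proof}
Let $\pi^*$ attain the minimum. The variables $\ell^t(\pi^t)-\ell^t(\pi^*)$ lie in $[-1,1]$ and have conditional means $\err(\pi^t)-\err(\pi^*)$. Their sum is at most $\Regret_\epsilon/k$. Apply the Azuma--Hoeffding inequality and the linearity of $\err$.
\end{proof}

\subsection{Fairness Generalization}

We follow the plan of \citet{BJW20}: bound the total violation probability of the deployed policies, and then raise the tolerance slightly to pass to their average. Their first step loses an additive term of order $\sqrt T$, which would dominate a logarithmic number of reports. We use a multiplicative bound in its place.

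\begin{theorem}\label{thm:fairgen}
For any learner, with probability at least $1-\delta$, the following holds for all $\lambda>0$: the policy $\pi^{avg}$ is $(\alpha+\lambda,\beta)$-fair with
\[
\beta=\frac{2\big(\Unfair+\ln(1/\delta)\big)}{\lambda T}.
\]
\end{theorem}
\begin{proof}
Let $\beta^t$ be the probability that $\pi^t$ is not $\alpha$-fair on a random pair. The first two individuals of batch $t$ form such a pair. So, conditioned on $\pi^t$ and the past, $\Pr[v^t=1]\ge\beta^t$ and
\[
\E\,e^{-v^t}\le1-(1-e^{-1})\beta^t\le e^{-\beta^t/2}.
\]
It follows that $\E\exp(\frac12\sum_t\beta^t-\Unfair)\le1$. By Markov's inequality, $\sum_t\beta^t\le2(\Unfair+\ln(1/\delta))$ with probability at least $1-\delta$.

The function $G(\pi)=\E_{x,x'}\max\{0,|\pi(x)-\pi(x')|-d(x,x')-\alpha\}$ is convex, and $G(\pi^t)\le\beta^t$. Hence $G(\pi^{avg})\le\frac1T\sum_t\beta^t$. By Markov's inequality again, $\pi^{avg}$ is $(\alpha+\lambda,G(\pi^{avg})/\lambda)$-fair.
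\end{proof}

\subsection{Bounds for Specific Algorithms}

\begin{corollary}\label{cor:gen}
Let $T\ge\max\{2,\ln N\}$, and run the learner of Theorem~\ref{thm:hedge}. With probability at least $1-\delta$, the policy $\pi^{avg}$ is $(\alpha+\lambda,\lambda)$-fair and satisfies $\err(\pi^{avg})\le\min_{\pi\in\Pi_{\alpha-\epsilon}}\err(\pi)+\lambda'$, where:
\begin{enumerate}
\item \textbf{With slack} $\epsilon>0$ and $r=\sqrt{T\ln N}$,
\[
\lambda'=O\Big(\sqrt{\tfrac{\ln(N/\delta)}T}\Big),\qquad
\lambda=O\Big(\tfrac1\epsilon\sqrt{\tfrac{\ln N\ln T}T}+\sqrt{\tfrac{\ln(2/\delta)}T}\Big).
\]
\item \textbf{With no slack} and $r=T^{3/4}(\ln N)^{1/4}$,
\[
\lambda'=O\Big(\big(\tfrac{\ln N}T\big)^{1/4}+\sqrt{\tfrac{\ln(2/\delta)}T}\Big),\qquad
\lambda=O\Big(\tfrac1\alpha\big(\tfrac{\ln N}T\big)^{1/4}+\sqrt{\tfrac{\ln(2/\delta)}T}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:acc} and~\ref{thm:fairgen}, each with failure probability $\delta/2$. Substitute the bounds of Theorem~\ref{thm:hedge} and take $\lambda^2=2(34\Lambda(\epsilon,r)\ln N+\ln(2/\delta))/T$.
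\end{proof}

I.i.d.\ arrivals satisfy the assumption on the environment in Section~\ref{sec:ftpl}. Using Theorem~\ref{thm:ftpl} in place of Theorem~\ref{thm:hedge} therefore gives the same rates in $T$ with an oracle-efficient learner.

\section{Conclusion and Future Directions}

One reported pair per unfair round is enough to combine optimal regret with logarithmically many unfair rounds, provided that the benchmark has a fixed slack. For large classes, Corollary~\ref{cor:frontier} describes how the cost grows as the slack vanishes.

Several questions remain. Our lower bound uses an environment that sees the deployed policy. This is no restriction for deterministic learners, but randomized learners might do better against oblivious arrivals, and we do not claim that the i.i.d.\ rates are optimal. The lower bound also needs a class of size polynomial in $1/\eb$ and $\ln T$, so the trade-off for smaller classes is open. Finally, it would be useful to reduce the oracle-efficient bound's dependence on the separator size, and to find the optimal trade-off under one-sided label feedback.

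\end{document}
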